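\documentclass{article}
\usepackage{amsmath,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\val}{\textsc{val}}
\newcommand{\pd}{\textsc{pd}}
\newcommand{\mc}{\mathit{Models\#}}
\newcommand{\Sb}{\mathbf{S}}

\begin{document}

\title{On Counting Models by Flow Conservation and its\\
Application to Truth Maintenance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Darwiche showed that two traversals of a smooth, deterministic, decomposable negation normal form
(smooth d-DNNF) yield its number of models under a consistent set of literals, and under every
assertion, retraction or flipping of one literal. The usual proof rests on two separate results: one
identifies the polynomial computed by the first traversal, and the other shows that the second
traversal differentiates it. We replace both by a single lemma, proved by summing a flow over edges
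in two ways. The lemma gives the model count, the derivatives and the three update formulas, with no
expansion into monomials, no chain rule and no outside result. A variant of the argument gives the
same counts for d-DNNFs that are not smooth, using a number of rational arithmetic operations linear
in the size and the number of atoms.
\end{abstract}

\section{Introduction}

Knowledge compilation translates a propositional theory, once, into a form on which many later queries
are cheap. Deterministic, decomposable negation normal form (d-DNNF) is a standard choice when the
queries involve counting. It was introduced by Darwiche \cite{Dar00}, whose central result concerns a
smooth d-DNNF \(\Delta\) and a consistent set of literals \(\Sb\). Read the disjunctions of \(\Delta\)
as sums and its conjunctions as products. The resulting function counts the models of
\(\Delta\cup\Sb\), and its partial derivatives give the counts after any one literal is asserted,
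retracted or flipped. All these numbers are found in two traversals, with linearly many arithmetic
operations.

The argument outlined in \cite{Dar00} combines a counting theorem, linearity in each variable, and
cited results on automatic differentiation. (Its details are deferred to a full version, which we have
not consulted.) The simplest proof we know in the later literature has three steps:
\begin{enumerate}
\item Show by structural induction that every node computes a polynomial with one monomial for each of
its models \cite{KVD17}. One can use complete subcircuits in place of models \cite{CD17}.
\item Differentiate this polynomial term by term, and interpret the surviving terms \cite{DarUAI}.
\item Show by the chain rule, or cite \cite{BS83,Iri84}, that the second traversal computes the
derivatives.
\end{enumerate}
A recent and compact instance, for probabilistic circuits, is \cite[Appendix~B]{SYCZ26}.

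That proof is not long, but its first and third steps are independent pieces of work. Our contribution
is to show that one piece suffices. We fix an atom and observe that a certain flow, on the nodes that
mention this atom, is conserved. This gives a two-term identity for the value of the root. The update
formulas are instances of the identity, and the derivatives are its coefficients. The counting theorem,
usually a prerequisite, becomes a consequence. In particular, we never count the models of a subformula
or decompose the models of a conjunction.

The ingredients have precedents. The identity itself is known as a consequence of the three steps
above; see the discussion of linearity and retraction in \cite{DarUAI}. Flows are used in learning
probabilistic circuits \cite{CDV21}, and are related to derivatives in \cite{LAV24}. Our flow differs
from these in taking its top-down and bottom-up factors from two different inputs. Summing over edges
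in two ways is the idea behind Tellegen's theorem \cite{Tel52} and the transposition principle for
linear circuits. The distinction between being correct on truth assignments and being correct on
partial ones is emphasized in \cite{CD17}. What we offer is the direct proof of the identity, and the
derivation of the whole theorem from it.

Section~\ref{sec:ddnnf} defines d-DNNF and its counting graph. Section~\ref{sec:count} states the
theorem and the lemma, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:tms} adapts the
argument to truth maintenance without smoothness, and Section~\ref{sec:conc} concludes.

\section{Deterministic DNNF}\label{sec:ddnnf}

The definitions in this section are those of \cite{Dar00}. A negation normal form (NNF) is a directed
acyclic graph in which every node is reachable from one root. Each node is either a \emph{literal
node}, which has no children, or a \emph{gate}, which is an and-node or an or-node. The constants
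\textsf{true} and \textsf{false} are an and-node and an or-node without children. Nodes labeled with the
same literal are merged, and we name a literal node by its label. The size of an NNF is its number of
edges. A node \emph{mentions} an atom if a literal of that atom occurs at or below it.

\begin{definition}
An NNF is a \underline{DNNF} if it is decomposable: no two children of an and-node mention a common
atom. It is a \underline{d-DNNF} if it is also deterministic: no truth assignment satisfies two
children of an or-node. It is \underline{smooth} if the children of each or-node all mention the same
atoms, and both literals of every atom occur.
\end{definition}

For example,
\begin{equation}\label{eq:example}
\bigl(A\wedge(B\vee\neg B)\bigr)\vee(\neg A\wedge B)
\end{equation}
is a smooth d-DNNF equivalent to \(A\vee B\). Until Section~\ref{sec:tms}, all literals and models are
taken over the atoms of the NNF at hand. We write \(\mc(\cdot)\) for the number of models.

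\begin{definition}
The \underline{counting graph} \(G\) of an NNF has a \(+\) in place of each or-node and a \(*\) in
place of each and-node. An \underline{input} \(V\) assigns a real number \(V_l\) to each literal \(l\).
The \underline{value} \(\val(N)\) of a node under \(V\) is \(V_l\) at literal node \(l\), the sum of the
children's values at a \(+\) node, and their product at a \(*\) node. The value of the root is
\(G(V)\).
\end{definition}

A set of literals \(\Sb\) stands for the input with \(V_l=0\) if \(\neg l\in\Sb\), and \(V_l=1\)
otherwise. We write \(G(\Sb)\) and \(\partial G(\Sb)/\partial V_l\) for the value and the partial
derivatives of \(G\) at this input.

\section{Counting Models of d-DNNF}\label{sec:count}

Fix an input. The first traversal computes \(\val\), visiting children before parents. It determines a
weight for the edge from each gate \(M\) to each child \(N\):
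\[
w(M,N)=
\begin{cases}
1 & \text{if \(M\) is a \(+\) node,}\\
\prod_{K\neq N}\val(K) & \text{if \(M\) is a \(*\) node,}
\end{cases}
\]
where \(K\) ranges over the children of \(M\). The second traversal visits parents before children and
computes
\begin{equation}\label{eq:pd}
\pd(\mathit{root})=1,\qquad
\pd(N)=\sum_{M\text{ parent of }N}\pd(M)\,w(M,N)\quad(N\neq\mathit{root}).
\end{equation}
We take \eqref{eq:pd} as the definition of \(\pd\), and assume nothing about its relation to
derivatives.

The following statement collects the counting theorem, the central theorem and the algorithm of
\cite{Dar00}.

\begin{theorem}[Darwiche]\label{thm:main}
Let \(\Delta\) be a smooth d-DNNF with counting graph \(G\), and let both traversals be performed under
a set of literals \(\Sb\).
\begin{enumerate}
\item[(a)] \(G(\Sb)=\mc(\Delta\cup\Sb)\).
\item[(b)] \(\pd(l)=\partial G(\Sb)/\partial V_l\) for every literal \(l\).
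\item[(c)] \textbf{Assertion.} If \(l,\neg l\notin\Sb\), then
\[\mc(\Delta\cup\Sb\cup\{l\})=\partial G(\Sb)/\partial V_l.\]
\textbf{Retraction.} If \(l\in\Sb\) and \(\neg l\notin\Sb\), then
\[\mc(\Delta\cup(\Sb\setminus\{l\}))
=\partial G(\Sb)/\partial V_l+\partial G(\Sb)/\partial V_{\neg l}.\]
\textbf{Flipping.} If \(l\in\Sb\) and \(\neg l\notin\Sb\), then
\[\mc(\Delta\cup(\Sb\setminus\{l\})\cup\{\neg l\})
=G(\Sb)-\partial G(\Sb)/\partial V_l+\partial G(\Sb)/\partial V_{\neg l}.\]
\item[(d)] The traversals use a number of arithmetic operations linear in the size of \(\Delta\).
\end{enumerate}
\end{theorem}

The condition \(\neg l\notin\Sb\) in the last two formulas is automatic when \(\Sb\) is consistent, and
is left implicit in \cite{Dar00}. It cannot be dropped. For \(\Delta=A\vee\neg A\) and
\(\Sb=\{A,\neg A\}\), retracting or flipping \(A\) leaves one model, while the formulas give \(2\) and
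\(0\).

To illustrate the theorem, take \eqref{eq:example} with \(\Sb=\{\neg A\}\). The traversals give
\(G(\Sb)=1\) and
\[\pd(A)=2,\qquad \pd(\neg A)=1,\qquad \pd(B)=1,\qquad \pd(\neg B)=0.\]
Asserting \(\neg B\) therefore leaves no model, retracting \(\neg A\) gives \(1+2=3\) models, and
flipping \(\neg A\) gives \(1-1+2=2\).

Parts (a)--(c) all come from the following lemma, which does not need determinism.

\begin{lemma}\label{lem:flow}
Let \(G\) be the counting graph of a smooth DNNF, and let \(\pd\) be computed under an input \(V\). If
the input \(V'\) agrees with \(V\) except possibly at \(l\) and \(\neg l\), then
\[G(V')=\pd(l)\,V'_l+\pd(\neg l)\,V'_{\neg l}.\]
\end{lemma}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
Let \(X\) be the set of nodes that mention the atom of \(l\). It contains the root and all parents of
its members, and its literal nodes are \(l\) and \(\neg l\). Let \(f(N)\) be the value of \(N\) under
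\(V'\), while \(w\) and \(\pd\) refer to \(V\). Every gate \(M\in X\) satisfies
\begin{equation}\label{eq:local}
f(M)=\sum_{N\in X\text{ child of }M}w(M,N)\,f(N).
\end{equation}
At a \(+\) node, smoothness puts all children in \(X\), and the weights are \(1\). At a \(*\) node,
decomposability puts exactly one child \(N\) in \(X\). The other children have the same values under
\(V'\) as under \(V\), so their product is \(w(M,N)\).

Send a flow of \(\pd(M)\,w(M,N)\,f(N)\) along each edge \((M,N)\) inside \(X\). By \eqref{eq:local}, the
amount leaving a gate \(M\) is \(\pd(M)f(M)\). By \eqref{eq:pd}, the amount entering a node
\(N\neq\mathit{root}\) is \(\pd(N)f(N)\). Summing over all edges in these two ways,
\[\sum_{M\in X,\ M\text{ a gate}}\pd(M)f(M)=\sum_{N\in X,\ N\neq\mathit{root}}\pd(N)f(N).\]
Cancelling common terms leaves \(f(\mathit{root})=\pd(l)f(l)+\pd(\neg l)f(\neg l)\).
\end{proof}

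\begin{proof}[Proof of Theorem~\ref{thm:main}]
If \(\Sb'\) agrees with \(\Sb\) except possibly on \(l\) and \(\neg l\), the lemma reads
\begin{equation}\label{eq:table}
G(\Sb')=
\begin{cases}
\pd(l) & \text{if \(\Sb'\) contains \(l\) but not \(\neg l\),}\\
\pd(\neg l) & \text{if it contains \(\neg l\) but not \(l\),}\\
\pd(l)+\pd(\neg l) & \text{if it contains neither,}\\
0 & \text{if it contains both.}
\end{cases}
\end{equation}

(a) The last line of \eqref{eq:table}, with \(\Sb'=\Sb\), settles inconsistent \(\Sb\). For consistent
\(\Sb\), use induction on the number of unassigned atoms. If there are none, every node evaluates to its
truth value under \(\Sb\): literal nodes do, a product of truth values is their conjunction, and by
determinism each sum has at most one nonzero term. So \(G(\Sb)\) is \(1\) if \(\Sb\) satisfies
\(\Delta\), and \(0\) otherwise. If the atom of \(l\) is unassigned, \eqref{eq:table} gives
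\(G(\Sb)=G(\Sb\cup\{l\})+G(\Sb\cup\{\neg l\})\), and the model count splits in the same way.

(b) By the lemma, \(G\) is a linear function of \(V_l\), with slope \(\pd(l)\), when the other variables
are held at their values under \(\Sb\).

(c) Given (a) and (b), the first three lines of \eqref{eq:table} are assertion, flipping and retraction,
respectively. For flipping, note that \(G(\Sb)-\pd(l)=0\) by the first line.

(d) The weights below a \(*\) node are found by multiplying prefix and suffix products of its children's
values, a standard device \cite{MD25}. Each traversal then spends a constant number of operations per
edge.
\end{proof}

Each structural hypothesis was used at one point: smoothness and decomposability in the two cases of
\eqref{eq:local}, and determinism in the base case of (a).

\section{Truth Maintenance Without Smoothing}\label{sec:tms}

A truth maintenance system must tell which literals follow from \(\Delta\cup\Sb\), and which retractions
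or flips restore consistency. Each question asks whether one of the above counts is zero. The
linear-time systems of \cite{Dar00} assume that making \(\Delta\) smooth costs only a constant factor in
size, although the general bound given there is a factor of the number of atoms. The flow argument lets
us do without this assumption.

The normalization we use is known: weights summing to one on each atom make smoothing unnecessary for
evaluation \cite{KVD17}. Gradients of such probabilities give Banzhaf values on decomposition trees
\cite{ADFKO25}. For structured circuits and positive weights, all marginals are computed without
smoothing in \cite{SVBA19}. Our point is that the proof above carries over.

In this section, literals and models range over \(n\) atoms that include those of \(\Delta\), and
\(\pd(l)=0\) if \(l\) labels no node. For a consistent \(\Sb\), let \(P^{\Sb}\) be the input that gives
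\(l\) the value \(1\) if \(l\in\Sb\), the value \(0\) if \(\neg l\in\Sb\), and \(1/2\) otherwise.

\begin{theorem}\label{thm:nonsmooth}
Let \(\Delta\) be a d-DNNF of size \(m\), not necessarily smooth, and let \(\Sb\) be a consistent set of
literals that leaves \(k\) atoms unassigned. Perform both traversals under \(P^{\Sb}\), and put
\(g=G(P^{\Sb})\) and \(d_l=\pd(l)-\pd(\neg l)\). Then \(\mc(\Delta\cup\Sb)=2^k g\), and
\begin{align*}
\mc(\Delta\cup\Sb\cup\{l\})&=2^{k-1}(g+d_l/2) && \text{if } l,\neg l\notin\Sb,\\
\mc(\Delta\cup(\Sb\setminus\{l\}))&=2^{k+1}(g-d_l/2) && \text{if } l\in\Sb,\\
\mc(\Delta\cup(\Sb\setminus\{l\})\cup\{\neg l\})&=2^{k}(g-d_l) && \text{if } l\in\Sb.
\end{align*}
All these counts are obtained with \(O(m+n)\) arithmetic operations on rationals.
\end{theorem}

\begin{proof}
Let \(\Sb'\) be consistent and agree with \(\Sb\) except possibly on \(l\) and \(\neg l\). We claim that
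\begin{equation}\label{eq:diff}
G(P^{\Sb'})=g+d_l\,\bigl(P^{\Sb'}_l-P^{\Sb}_l\bigr).
\end{equation}
This is trivial if \(\Delta\) does not mention the atom of \(l\). Otherwise, repeat the proof of
Lemma~\ref{lem:flow}, taking \(f(N)\) to be the value of \(N\) under \(P^{\Sb'}\) minus its value under
\(P^{\Sb}\). Now \(f\) vanishes outside \(X\), so \eqref{eq:local} holds at \(+\) nodes without
smoothness. It holds at \(*\) nodes because only one factor changes. The flow argument gives
\(f(\mathit{root})=\pd(l)f(l)+\pd(\neg l)f(\neg l)\), where an absent literal contributes nothing. Since
the inputs at \(l\) and \(\neg l\) change by opposite amounts, this is \eqref{eq:diff}.

If the atom of \(l\) is unassigned, \eqref{eq:diff} shows that \(g\) is the average of
\(G(P^{\Sb\cup\{l\}})\) and \(G(P^{\Sb\cup\{\neg l\}})\). Induction on \(k\), with the base case of
Theorem~\ref{thm:main}(a), now gives \(\mc(\Delta\cup\Sb)=2^kg\) for every consistent \(\Sb\). Apply
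this to \(\Sb'\). Assertion, retraction and flipping change the input at \(l\) by \(1/2\), \(-1/2\) and
\(-1\), and leave \(k-1\), \(k+1\) and \(k\) atoms unassigned, which yields the three formulas. Beyond the
traversals, we need \(O(n)\) operations to compute the powers of two and evaluate the formulas.
\end{proof}

The theorem concerns counting only. We make no claim about removing smoothness from the belief revision
procedure of \cite{Dar00}, which also involves minimization.

\section{Conclusion}\label{sec:conc}

On the nodes that mention a given atom, the two traversals of a smooth DNNF define a conserved flow,
even when the bottom-up values are taken after the inputs of that atom have changed. Together with the
fact that a deterministic circuit evaluates truth assignments correctly, this proves Darwiche's theorem:
the model count, its three updates, and the correctness of the second traversal. Applied to differences
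of values, the same argument gives the counts for d-DNNFs that are not smooth.

\begin{thebibliography}{99}

\bibitem{ADFKO25}
O.~Abramovich, D.~Deutch, N.~Frost, A.~Kara and D.~Olteanu.
Advancing fact attribution for query answering: Aggregate queries and novel algorithms.
arXiv:2506.16923, 2025.

\bibitem{BS83}
W.~Baur and V.~Strassen.
The complexity of partial derivatives.
\emph{Theoretical Computer Science} 22:317--330, 1983.

\bibitem{CD17}
A.~Choi and A.~Darwiche.
On relaxing determinism in arithmetic circuits.
\emph{ICML}, 2017. arXiv:1708.06846.

\bibitem{CDV21}
Y.~Choi, M.~Dang and G.~Van den Broeck.
Group fairness by probabilistic modeling with latent fair decisions.
\emph{AAAI}, 2021. arXiv:2009.09031.

\bibitem{Dar00}
A.~Darwiche.
On the tractable counting of theory models and its application to belief revision and truth maintenance.
arXiv:cs/0003044, 2000.

\bibitem{DarUAI}
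A.~Darwiche.
A differential approach to inference in Bayesian networks.
\emph{UAI}, 2000. arXiv:1301.3847.

\bibitem{Iri84}
M.~Iri.
Simultaneous computation of functions, partial derivatives and estimates of rounding errors.
\emph{Japan Journal of Applied Mathematics} 1:223--252, 1984.

\bibitem{KVD17}
A.~Kimmig, G.~Van den Broeck and L.~De Raedt.
Algebraic model counting.
\emph{Journal of Applied Logic} 22:46--62, 2017. arXiv:1211.4475.

\bibitem{LAV24}
A.~Liu, K.~Ahmed and G.~Van den Broeck.
Scaling tractable probabilistic circuits: A systems perspective.
\emph{ICML}, 2024. arXiv:2406.00766.

\bibitem{MD25}
J.~Maene and L.~De Raedt.
The gradient of algebraic model counting.
\emph{AAAI}, 2025. arXiv:2502.18406.

\bibitem{SYCZ26}
A.~Sharma, T.~Yu, W.~Chen and H.~Zhao.
Linear-time generative inference in neural probabilistic circuits.
arXiv:2612.32857, 2026.

\bibitem{SVBA19}
A.~Shih, G.~Van den Broeck, P.~Beame and A.~Amarilli.
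Smoothing structured decomposable circuits.
\emph{NeurIPS}, 2019. arXiv:1906.00311.

\bibitem{Tel52}
B.~D.~H.~Tellegen.
A general network theorem, with applications.
\emph{Philips Research Reports} 7:259--269, 1952.

\end{thebibliography}

\end{document}
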